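# Asymptotically Tight Bounds for Approximating the Best Used and Positive Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

A central planner who recommends routes may promise that no route is more than $\theta$ times as slow as the shortest one. Basu, Yang, Lianeas, Nikolova and Chen formalized this promise in two ways, as the $\theta$-Used and the $\theta$-Positive Nash Equilibrium. They asked whether the cheapest flow of the first kind can be approximated, and how hard it is to compute the cheapest flow of the second kind.

We answer both questions asymptotically for polynomial latencies with nonnegative coefficients and degree at most $p$. Let $q=p(\theta-1)/\theta^2$. As $q\to\infty$, the solution of a single convex program approximates both problems within $(1+o(1))\,q/\ln q$, and it is NP-hard to approximate either within $(1-o(1))\,q/\ln q$. For used equilibria the lower bound uses many commodities. For positive equilibria it holds with one commodity, and there we also find the threshold at small tolerance: it is $1+s+O(s^2)$ as $s=\sqrt{p(\theta-1)}\to0$. Finally, we show that the best positive equilibrium of an instance can cost $(1+o(1))\,q/\ln q$ times as much as its best used equilibrium, and no more.

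## 1 Introduction

### 1.1 Two benchmarks: Social Optimum vs Best Fair Flow

A socially optimal flow may send some users on very long routes, while a Nash flow may waste much of everyone's time. Basu et al. [1] studied the flows in between. In a *$\theta$-Used Nash Equilibrium* ($\theta$-UNE), each path assigned to users is within a factor $\theta$ of the shortest path. In a *$\theta$-Positive Nash Equilibrium* ($\theta$-PNE), the same holds for each path whose edges all carry flow of the commodity. The second guarantee depends only on edge flows, so it survives any way in which users recombine their routes.

Finding the cheapest $\theta$-UNE is NP-hard [1]. The flows designed in [1] are therefore measured against the social optimum, through the price of stability. However, the planner can at best attain the cheapest flow that keeps the promise, and this flow is the natural benchmark for an algorithm. The first two open problems of [1] concern this benchmark. They ask for the complexity of finding the best $\theta$-PNE, and for approximation algorithms for the best $\theta$-UNE (and the best envy free flow).

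### 1.2 Related Work

Routing under fairness constraints goes back to Jahn et al. [2] and Correa et al. [3]. The NP-hardness proof in [1] extends a reduction from PARTITION in [3]. It gives no constant gap and does not apply to $\theta$-PNE.

Two approximation guarantees follow from earlier work. We state them for fixed $\theta>1$ and degree $p\to\infty$.

- Christodoulou et al. [4] found the exact price of stability of approximate equilibria by minimizing a modified potential, and Bonifaci et al. [5] attained it with marginal tolls capped at a fraction of the latency. This gives the ratio $(1+o(1))\frac1\theta\cdot\frac p{\ln p}$.
- Cheng and Jiang [6] determined how much cheaper than the Nash flow an approximate equilibrium can be. Their bound makes the Nash flow itself a $(1+o(1))\frac{\theta-1}\theta\cdot\frac p{\ln p}$-approximation. For fixed $p$ and $\theta\to1$ it gives $1+\sqrt{p(\theta-1)}+O_p(\theta-1)$.

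These results are tight for the particular flows they analyze, but they do not limit other algorithms. Our algorithm combines the capped tolls of [5] with the scaled marginal tolls of Jalota et al. [7]. Its analysis uses the variational inequalities of two flows at once, as in [6].

Roughgarden [8] proved that choosing the best subnetwork for selfish users is hard to approximate within $\Omega(p/\ln p)$, and for linear latencies he used the two disjoint paths problem [9] as a gadget. We use that gadget too. Removing edges is not permitted in our problems, since an unused short path still counts in the incentive condition. Rotating users through a series of Pigou networks is an idea from [1, Section 7.1], also used in [6]. Geometrically scaled latencies were used by Skopalik and Vöcking [10] to propagate signals through approximate equilibria of atomic games.

### 1.3 Contribution

For fixed $\theta$ and $p\to\infty$, we show that the two savings above can be multiplied, and that no further constant factor can be gained unless P = NP. The approximation threshold of both problems is

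$$(1+o(1))\,\frac{\theta-1}{\theta^2}\cdot\frac{p}{\ln p}.$$

In particular, it lies below the price of stability by a factor $\theta/(\theta-1)$. The result holds uniformly in $\theta$ when written in terms of $q=p(\theta-1)/\theta^2$ (Theorem 1 in Section 3). We also determine what an algorithm gains, for fixed $\theta$, if its output may have a larger tolerance $\tau$.

The main construction is a *lever* (Section 5). It is a chain of commodities in which the tolerance $\theta$ amplifies a latency at each step. A Boolean formula of negligible cost sits at one end and controls the most congested edge at the other. The cost of the chain matches the upper bound, including the leading constant.

A second reduction (Section 6) treats $\theta$-PNE with a single commodity. It also shows that, as $\theta\to1$, no polynomial time algorithm for this problem beats the Nash flow to first order (Theorem 2). The same network gives the asymptotic worst case loss from using edge flows in place of path flows (Corollary 2).

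Our bounds are not claimed to coincide for each fixed pair $(p,\theta)$, and we do not treat envy free flows.

## 2 Preliminaries

### 2.1 Network and Flows

**Network.** An instance consists of a directed graph and a set of commodities, each with a source, a sink and a positive demand. Edge $e$ has latency $\ell_e(x)=\sum_{j=0}^p\alpha_{e,j}x^j$ with all $\alpha_{e,j}\ge0$. All data are rational.

**Flows.** A flow divides each demand among the simple paths from its source to its sink. We denote a flow by $\mathbf x$ and the total load on edge $e$ by $x_e$. A path is *used* by a commodity if that commodity assigns flow to it. It is *positive* for the commodity if each of its edges carries some flow of that commodity.

### 2.2 Costs and Equilibria

**Costs.** The length of a path $\pi$ is $\ell_\pi(\mathbf x)=\sum_{e\in\pi}\ell_e(x_e)$. The social cost is $SC(\mathbf x)=\sum_ex_e\ell_e(x_e)$.

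**Definition 1** ([1]). A flow is a *$\theta$-UNE* if, for every commodity, each used path is at most $\theta$ times as long as a shortest path of that commodity. It is a *$\theta$-PNE* if this holds for each positive path.

Keeping the numbering of [1], we consider two problems.

- (P2) Minimize $SC$ over all $\theta$-UNE flows. The optimal value is $\mathrm{OPT}_U(\theta)$.
- (P3) Minimize $SC$ over all $\theta$-PNE flows. The optimal value is $\mathrm{OPT}_P(\theta)$.

Used paths are positive, so $\mathrm{OPT}_U(\theta)\le \mathrm{OPT}_P(\theta)$.

If $\mathbf y$ is a $\theta$-UNE and $\mathbf x$ is any flow, then [1, 4]

$$SC(\mathbf y)\le\theta\sum_ex_e\ell_e(y_e).\tag{1}$$

Indeed, under the latencies of $\mathbf y$, each user of $\mathbf y$ pays at most $\theta$ times her shortest path length, and each user of $\mathbf x$ pays at least that length.

**Conventions.** The integer $p\ge1$ and the rationals $\tau\ge\theta>1$ are constants and are not part of the input. Here $\tau$ is the tolerance allowed in the output, so the ordinary problems have $\tau=\theta$. We write

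$$\omega=1-\frac1\theta,\qquad q=\frac{p\,\omega}{\tau}=\frac{p(\theta-1)}{\theta\tau}.$$

Note that $p\ge q$. As in [1], our algorithmic statements assume that separable convex functions can be minimized over flows in polynomial time, and we ignore numerical precision. The hardness results do not use this convention. The *threshold* of a problem is the infimum of the ratios achievable in polynomial time, assuming P ≠ NP.

## 3 The Complexity of Approximation

In this section we state the main results.

**Theorem 1.** For every $\varepsilon>0$ there is a $q_0$ such that the following hold for all $p,\theta,\tau$ with $q\ge q_0$.

1. A polynomial time algorithm finds, in any instance, a $\tau$-PNE of cost at most $(1+\varepsilon)\frac q{\ln q}\,\mathrm{OPT}_U(\theta)$.
2. Suppose that $\tau=\theta$ or $\theta\ge1+1/q$. Given an acyclic multi-commodity instance and a number $C>0$, it is NP-hard to distinguish
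$$\mathrm{OPT}_P(\theta)\le C\qquad\text{from}\qquad \mathrm{OPT}_U(\tau)\ge(1-\varepsilon)\tfrac q{\ln q}\,C.$$
3. Given a single commodity instance and a number $C>0$, it is NP-hard to distinguish
$$\mathrm{OPT}_P(\theta)\le C\qquad\text{from}\qquad \mathrm{OPT}_P(\tau)\ge(1-\varepsilon)\tfrac q{\ln q}\,C.$$

Since $\mathrm{OPT}_U\le\mathrm{OPT}_P$, parts 1 and 2 each apply to both (P2) and (P3).

**Corollary 1.** For $\tau=\theta$, the thresholds of (P2) and (P3) are $(1+o(1))\,q/\ln q$ as $q\to\infty$. For all $p$ and $\theta$ they are $\Theta(1+q/\ln(2+q))$, with absolute constants.

*Proof.* Theorem 1 covers large $q$. If $q<q_0$, raise the degree bound $p$ until $q\in[q_0,q_0+1]$. Part 1 then gives a constant ratio. ∎

**Theorem 2.** Let $\tau=\theta$ and $s=\sqrt{p(\theta-1)}\le\frac12$.

1. Both (P2) and (P3) can be approximated within $\frac{2+s}{2-s}$ in polynomial time.
2. It is NP-hard to approximate (P3) within any factor $r$ with $1\le r<\frac{1+s}{\theta^2}$, even with a single commodity.

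Hence the threshold of (P3) is $1+s+O(s^2)$.

Section 4 proves the first part of both theorems. Section 5 proves the second part of Theorem 1, and Section 6 proves the remaining statements.

## 4 Flow Design with Scaled and Capped Tolls

In this section we describe the algorithm. It scales the marginal toll of each monomial by $1-\kappa$, for a constant $\kappa\in[0,1)$, and then caps it. The tolls are virtual and serve only to compute a flow. Define

$$c_j=\min\{\tau,\;1+j(1-\kappa)\},\qquad \phi_e(x)=\sum_{j=0}^pc_j\alpha_{e,j}x^j .$$

The algorithm returns a flow $\mathbf x$ that minimizes $\sum_e\int_0^{x_e}\phi_e(t)\,dt$. Its guarantee depends on

$$g(z)=(z-\kappa)z^p+\tau(1-z),\qquad \mu=\min_{0\le z\le1}g(z).$$

For $0\le z\le\kappa$ we have $g(z)\ge(z-\kappa)+(1-z)=1-\kappa$. Also $g>0$ on $[\kappa,1]$ and $g(1)=1-\kappa$. Thus $0<\mu\le1-\kappa$.

### 4.1 The Approximation Guarantee

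**Lemma 1.** For $0\le j\le p$ and $z\ge0$, we have $(z-\kappa)z^j+c_j(1-z)\ge\mu$.

*Proof.* If $z\le\kappa$, the left side is at least $(z-\kappa)+(1-z)=1-\kappa\ge\mu$.

Let $z\ge\kappa$. On $[\kappa,\infty)$ the function $(z-\kappa)z^j$ is convex, and its derivative at $1$ is $t_j=1+j(1-\kappa)$. Comparing with the tangent at $1$ gives

$$(z-\kappa)z^j+c_j(1-z)\ge1-\kappa+(t_j-c_j)(z-1).$$

This settles the cases $z\ge1$ and $c_j=t_j$. In the remaining case $\kappa\le z\le1$ and $c_j=\tau$. Then $z^j\ge z^p$, so the left side is at least $g(z)$. ∎

**Proposition 1.** The flow $\mathbf x$ is a $\tau$-PNE, and $SC(\mathbf x)\le\dfrac{1-\kappa/\theta}{\mu}\,\mathrm{OPT}_U(\theta)$.

*Proof.* By optimality, $\mathbf x$ is a Nash flow for the latencies $\phi_e$. Every edge that carries a commodity therefore lies on a $\phi$-shortest path of that commodity, and so is tight for the $\phi$-distances from its source. It follows that every positive path is $\phi$-shortest. Since $\ell_e\le\phi_e\le\tau\ell_e$, the flow is a $\tau$-PNE.

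Let $\mathbf y$ be any $\theta$-UNE. Apply Lemma 1 with $z=y_e/x_e$, multiply by $\alpha_{e,j}x_e^{j+1}$ and sum over $j$. We obtain

$$(y_e-\kappa x_e)\,\ell_e(y_e)+\phi_e(x_e)(x_e-y_e)\ge\mu\,x_e\ell_e(x_e).$$

By continuity this also holds when $x_e=0$. Now sum over the edges. The Nash condition gives $\sum_e\phi_e(x_e)(x_e-y_e)\le0$, and (1) gives $\sum_ex_e\ell_e(y_e)\ge SC(\mathbf y)/\theta$. Hence $(1-\kappa/\theta)\,SC(\mathbf y)\ge\mu\,SC(\mathbf x)$. ∎

**Remark.** With $\kappa=0$, inequality (1) is not needed, and the bound is the price of stability of [4].

### 4.2 Choosing the Scale

*Proof of Theorem 1, part 1.* Set $1-\kappa=\omega/\ln q$ and $v=(\ln q-3\ln\ln q)/p$. For large $q$,

$$0<v\le\tau v\le\frac{\omega\ln q}{q}\le\frac{1-\kappa}2\qquad\text{and}\qquad pv^2\le\frac{\ln^2q}{q}\le\frac12 .$$

We claim that $\mu\ge\tau v$. For $z\le\kappa$ we have $g(z)\ge1-\kappa\ge\tau v$. For $\kappa\le z\le1-v$, the first term of $g$ is nonnegative and the second is at least $\tau v$. For $1-v\le z\le 1$,

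$$g(z)\ge\frac{1-\kappa}2(1-v)^p\ge\frac{\omega}{2\ln q}\,e^{-pv-pv^2}\ge\frac{\omega\ln^2q}{4q}\ge\tau v .$$

Since $1-\kappa/\theta=\omega+(1-\kappa)/\theta$, the ratio in Proposition 1 is at most

$$\frac{\omega(1+1/\ln q)}{\tau v}=\Big(1+\frac1{\ln q}\Big)\frac{q}{\ln q-3\ln\ln q}.\qquad∎$$

*Proof of Theorem 2, part 1.* Set $1-\kappa=\sigma=2s/p$. For $z=1-t$ with $0\le t\le\sigma$,

$$g(z)\ge(\sigma-t)(1-pt)+t=\sigma-pt(\sigma-t)\ge\sigma(1-s/2).$$

For smaller $z$ we have $g(z)\ge\sigma$. Finally, $1-\kappa/\theta\le\theta-1+\sigma=\sigma(1+s/2)$. ∎

**Example.** For affine latencies and $\tau=\theta$, the algorithm is a $32/27$-approximation for every $\theta>1$. Here $\mu\ge\theta-(\theta+\kappa)^2/4$. If $\theta\le4/3$, take $\kappa=\theta(1-2\sqrt\omega)$. The ratio is then at most $(1+\sqrt\omega)^2(1-\sqrt\omega)\le32/27$. For larger $\theta$, the choice $\kappa=0$ gives at most $9/8$.

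## 5 Hardness for Used Nash Equilibria

In this section we prove part 2 of Theorem 1 by a reduction from 3SAT.

The idea is as follows. Moving a small amount of flow off one congested edge removes almost all of its latency. The detour for this flow is acceptable only if the route it leaves stays long. A second commodity keeps that route long by taking a detour onto it. This second detour is acceptable only if a third commodity takes a detour, and so on. The latencies involved shrink by a factor of about $\theta$ at each step. After logarithmically many steps, we can attach the formula at negligible cost.

### 5.1 The Construction

**Parameters.** Throughout, $q$ exceeds a sufficiently large absolute constant. Fix rationals $\delta$ and $u$ with

$$\frac1{\sqrt{\ln q}}\le\delta\le\frac2{\sqrt{\ln q}},\qquad \frac{\ln q}p\le u\le(1+\delta)\frac{\ln q}p .\tag{2}$$

Both tend to $0$ as $q\to\infty$, and

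$$(1-u)^p\le\frac1q,\qquad \frac u\omega\le(1+\delta)\frac{\ln q}{\tau q}.\tag{3}$$

Let $\eta=\delta\omega$. Let $\gamma=0$ if $\tau=\theta$, and $\gamma=\eta$ otherwise. Define

$$\lambda=\frac{1+\gamma}\theta,\qquad\beta=(1+\eta)^{-p},\qquad a_i=\lambda^i,\qquad d_i=(1+\eta)^iu .$$

**Claim 1.** We have (a) $(1+\eta)\lambda\le1-\omega(1-3\delta)<1$, (b) $\tau\beta\le q^{-2}$, and (c) $\tau\lambda\beta\le\beta+\gamma$.

*Proof.* For (a), note that $(1+\eta)\lambda\le(1+3\eta)/\theta\le1-\omega+3\eta$.

For (b), we have $\beta\le e^{-p\eta/2}=e^{-\tau\delta q/2}$. Since $\delta q/2\ge1$, the function $\tau e^{-\tau\delta q/2}$ is decreasing for $\tau\ge1$. Hence $\tau\beta\le e^{-\delta q/2}\le q^{-2}$.

If $\tau=\theta$, then (c) is an equality. Otherwise $\theta\ge1+1/q$, so $\omega\ge1/(q+1)$. Then $\tau\lambda\beta\le q^{-2}\le\delta/(q+1)\le\gamma$. ∎

**Shared edges.** Let the formula have $m$ clauses. Let $k\ge1$ be an integer to be fixed later, and write $a=a_{k-1}$. The network contains the following pairwise vertex-disjoint edges.

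- An edge $h$ with latency $\frac\theta\tau x^p$.
- For $0\le i<k$, an edge $w_i$ with latency $a_i(x/d_{i+1})^p$.
- For each occurrence $o$ of a literal in a clause, an edge $e_o$ with latency $\omega ax/(md_k)$.

The *formula gadget* has further vertices $v_0,\dots,v_m$. For each occurrence $o$ in clause $j$, zero latency edges lead from $v_{j-1}$ to the tail of $e_o$ and from the head of $e_o$ to $v_j$. Thus a path from $v_0$ to $v_m$ selects one occurrence from each clause.

**Commodities.** Every commodity has its own source, with no incoming edges, and its own sink, with no outgoing edges. Each route below is created by joining its pieces with new zero latency edges. The symbol $[c]$ stands for a new edge of constant latency $c$. There is one *guard* $G_{o,o'}$ for each pair of occurrences of complementary literals. Let $\Lambda=6\tau ma/(\theta-1)$.

| Commodity | Demand | Routes |
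|---|---|---|
| $B$ | $1-u$ | $h$ |
| $C_0$ | $d_0$ | home: $h,\,w_0$; away: $[\theta]$ |
| $C_i$, $0<i<k$ | $d_i$ | home: $w_i$; away: $[\gamma a_{i-1}],\,w_{i-1}$ |
| $C_k$ | $d_k$ | home: $[a]$; away: the gadget, $w_{k-1}$ |
| $G_{o,o'}$ | $2\tau md_k/\omega$ | $[\Lambda],\,e_o$; or $[\Lambda],\,e_{o'}$ |

The network is acyclic. The head of $w_i$ leads only to the sinks of $C_i$ and $C_{i+1}$. The head of $h$ leads only to the sink of $B$ and to $w_0$. Therefore $B$ and the $C_i$ have no paths other than those listed.

A guard may have additional paths that continue along the gadget. Every path of $G_{o,o'}$ nevertheless contains an edge $[\Lambda]$ and at least one of $e_o,e_{o'}$, and it contains neither $h$ nor any $w_i$.

### 5.2 The Two Cases

**Lemma 2.** For a suitable $k=O(\log m)$, if the formula is satisfiable, then

$$\mathrm{OPT}_P(\theta)\le C:=\frac\theta{\tau q}\Big(2+\frac{1+\delta}{1-3\delta}\ln q\Big).$$

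*Proof.* Fix a satisfying assignment. Send every $C_i$ away, with $C_k$ selecting a true occurrence in each clause. Send every guard on the listed route through its false occurrence. Each commodity uses a single path, which is then its only positive path. Edge $w_i$ has load $d_{i+1}$ and latency $a_i$.

We check the incentive conditions.

- Commodity $B$ has only one path.
- Commodity $C_0$ pays $\theta=\theta a_0$, and for $0<i<k$, commodity $C_i$ pays $(1+\gamma)a_{i-1}=\theta a_i$. In both cases the home route contains $w_i$, so its length is at least $a_i$.
- Commodity $C_k$ shares no edge with a guard, so it pays $\omega a+a\le\theta a$. All its paths have length at least $a$.
- A guard adds $2\tau a$ to the latency of its occurrence edge, and at most $3m$ guards use any one such edge. So a guard pays at most $\Lambda+6\tau ma=\theta\Lambda$. All its paths have length at least $\Lambda$.

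Hence the flow is a $\theta$-PNE.

We now bound its cost. By (3), commodity $B$ contributes at most $\theta/(\tau q)$. By Claim 1(a) and (3), the commodities $C_0,\dots,C_{k-1}$ contribute

$$\sum_{i<k}d_i\,\theta a_i=\theta u\sum_{i<k}\big((1+\eta)\lambda\big)^i\le\frac{\theta u}{\omega(1-3\delta)}\le\frac\theta{\tau q}\cdot\frac{1+\delta}{1-3\delta}\ln q .$$

There are at most $9m^2$ guards. Together with $C_k$ they contribute

$$O(m^4)\,a\,d_k=O(m^4)\big((1+\eta)\lambda\big)^{k},$$

where the hidden constants depend only on $p,\theta,\tau$. Since $(1+\eta)\lambda$ is a constant below $1$, some $k=O(\log m)$ makes this at most $\theta/(\tau q)$. ∎

**Lemma 3.** If the formula is unsatisfiable, then $\mathrm{OPT}_U(\tau)\ge(1-u)(1-q^{-2})\,\theta/\tau$.

*Proof.* Fix a $\tau$-UNE, and write $\ell(e)$ for the latency of edge $e$ under it.

Every path through the gadget selects two complementary occurrences $o,o'$, since otherwise it would define a satisfying assignment. The whole demand of $G_{o,o'}$ crosses $e_o$ or $e_{o'}$, so $\ell(e_o)+\ell(e_{o'})\ge2\tau a$. The home route of $C_k$ has length $a$. Hence $C_k$ sends no flow away.

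We show by downward induction that $\ell(w_i)\le\beta a_i$ for $i=k-1,\dots,0$. Observe first that if $C_{i+1}$ sends no flow away, then $w_i$ has load at most $d_i$, and so

$$\ell(w_i)\le a_i(d_i/d_{i+1})^p=\beta a_i .$$

This proves the base case $i=k-1$. Now assume the bound for some $i\ge1$. If $C_i$ sends no flow away, the observation gives the bound for $i-1$. Otherwise, the incentive condition of $C_i$ and Claim 1(c) give

$$\gamma a_{i-1}+\ell(w_{i-1})\le\tau\,\ell(w_i)\le\tau\lambda\beta\,a_{i-1}\le(\beta+\gamma)\,a_{i-1}.$$

Again $\ell(w_{i-1})\le\beta a_{i-1}$.

In particular $\ell(w_0)\le\beta$. If $C_0$ sends no flow away, then $h$ has load $1$ and $\ell(h)=\theta/\tau$. Otherwise $\theta\le\tau(\ell(h)+\beta)$. By Claim 1(b), in both cases $\ell(h)\ge(1-q^{-2})\theta/\tau$. The $1-u$ units of commodity $B$ all pay this latency. ∎

*Proof of Theorem 1, part 2.* The instance can be built in polynomial time, and its numbers have $O(\log m)$ bits. The ratio of the bounds in Lemmas 3 and 2 is

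$$\frac{(1-u)(1-q^{-2})\,q}{2+\frac{1+\delta}{1-3\delta}\ln q}.$$

By (2), this is $(1-o(1))\,q/\ln q$, uniformly in $p,\theta,\tau$. ∎

**Remark.** The factor $1/\omega=\theta/(\theta-1)$ that separates the threshold from the price of stability appears on both sides. In Proposition 1 it comes from inequality (1). In Lemma 2 it is the geometric sum of the costs along the lever.

## 6 Hardness for Positive Nash Equilibria with One Commodity

In this section we use positive paths to obtain a lower bound with a single commodity. We reduce from the following problem, which is NP-complete [9]:

> Given a directed graph $D$ and distinct vertices $s_1,s_2,t_1,t_2$, are there vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$?

We delete all edges entering $s_1,s_2$ or leaving $t_1,t_2$, and we add the edges $(s_1,t_2)$ and $(s_2,t_1)$. Neither step changes the answer. We may also assume that each $s_i$ reaches $t_i$, since otherwise the answer is trivially NO.

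**Proposition 2.** Fix rationals $z=n/M\in(0,1)$, with $n,M$ positive integers, and $b\ge z^p$. Suppose that

$$A:=z^{p+1}+b(1-z)\le\theta z^p .$$

From $D$ one can build in polynomial time a single commodity instance such that

- if $D$ is a YES instance, then $\mathrm{OPT}_P(\theta)\le MA$;
- if $D$ is a NO instance, then $\mathrm{OPT}_P(\tau)\ge Mb/\max\{\tau,\tau-1+b\}$.

### 6.1 A Network of Switches

**Switches.** A *switch* is a copy of $D$ with zero latencies. Its upper and lower inputs are $s_1$ and $s_2$. Its upper and lower outputs are $t_2$ and $t_1$. Each input can reach each output. Two disjoint paths can always go *straight* through the switch, along the added edges. They can *cross* exactly when $D$ is a YES instance.

**Tracks and columns.** The network has $M$ tracks, numbered from the top. It is a sequence of *columns*, each consisting of one edge per track. The edges of the first column start at the source, and those of the last column end at the sink. The demand is $1$.

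Between two consecutive columns there is one switch, on some pair of tracks $(j,j+1)$. On these tracks, the edges of the earlier column end at the upper and lower inputs, and those of the later column start at the upper and lower outputs. On every other track, the two edges are joined head to tail. Thus every source-sink path contains exactly one edge of each column.

**Stages.** Exactly $M$ columns, including the first and the last, are *stages*. Between consecutive stages there are $2M-2$ switches, placed in order on the tracks

$$(1,2),(2,3),\dots,(M-1,M),\quad(M-1,M),\dots,(2,3),(1,2).$$

In each stage, the top $M-n$ edges are *slow* and have constant latency $b$. The bottom $n$ edges are *fast* and have latency $(nx)^p$. All other edges have zero latency.

Between two stages, a single path can descend to track $M$ and then climb to any track. Hence, under any flow, the shortest path has length $\sum_{i=1}^M\mu_i$, where $\mu_i$ is the smallest edge latency in stage $i$.

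The key property of a NO instance is that the flow cannot avoid creating a positive path along the top of the network.

**Lemma 4.** If $D$ is a NO instance, then every flow has a positive path that contains the topmost flow-carrying edge of every column.

*Proof.* Consider two consecutive columns, with their switch on tracks $(j,j+1)$. The two columns have the same load on each other track, and the same total load on these two tracks. If the topmost flow-carrying edge of the first column lies on another track, then the topmost such edge of the second column lies on that same track, and the two edges are adjacent.

Otherwise, the two topmost edges meet the switch at an input $\xi$ and an output $\zeta$. Some used path crosses the switch along a segment $\pi$ that starts at $\xi$, and some used path crosses it along a segment $\pi'$ that ends at $\zeta$. If $\pi$ ends at $\zeta$ or $\pi'$ starts at $\xi$, we have a positive connection from $\xi$ to $\zeta$.

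If not, both inputs and both outputs carry flow, so $\xi=s_1$ and $\zeta=t_2$. Then $\pi$ runs from $s_1$ to $t_1$, and $\pi'$ runs from $s_2$ to $t_2$. As $D$ is a NO instance, they share a vertex. Their union therefore contains a path from $\xi$ to $\zeta$, all of whose edges carry flow.

Concatenating these connections over all columns proves the lemma. ∎

*Proof of Proposition 2.* Suppose that $D$ is a YES instance. Start one path on each track. Between consecutive stages, let the paths cross at the first $M-1$ switches and go straight at the others. This moves track $1$ to track $M$, and every other track up by one. Over the $M$ stages, each path visits each track once.

Route $1/M$ units on each path. The paths are internally vertex-disjoint, so they are the only positive paths. Each fast edge has latency $z^p\le b$, so the shortest path has length $Mz^p$. Each positive path has length

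$$nz^p+(M-n)b=MA\le\theta Mz^p .$$

The flow is thus a $\theta$-PNE of cost $MA$.

Now suppose that $D$ is a NO instance, and fix a $\tau$-PNE $\mathbf x$. Let $S$ be the set of stages in which some slow edge carries flow, and let $F$ be the set of the other stages.

A stage $i\in S$ contributes at least $\mu_i$ to the social cost. A stage in $F$ spreads one unit over its $n$ fast edges, so by convexity it contributes at least $1$. Hence

$$SC(\mathbf x)\ge\sum_{i\in S}\mu_i+|F|.$$

In every stage some fast edge has load at most $1/n$, so $\mu_i\le1$.

The positive path of Lemma 4 takes a slow edge in every stage of $S$. Its incentive condition implies

$$b|S|+\sum_{i\in F}\mu_i\le\tau\sum_{i=1}^M\mu_i .$$

Rearranging, using $\mu_i\le1$ for $i\in F$, and adding $b|F|$ to both sides, we get

$$bM\le\tau\sum_{i\in S}\mu_i+(\tau-1+b)|F|\le\max\{\tau,\tau-1+b\}\,SC(\mathbf x).\qquad∎$$

### 6.2 Choosing the Parameters

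*Proof of Theorem 1, part 3.* Take $\delta$ and $u$ as in (2), and set

$$z=1-u,\qquad \nu=\frac1{\theta-1}+\delta,\qquad b=\frac{z^p}{\nu u}.$$

Since $1/\omega=1+1/(\theta-1)$, we have $\nu\ge\delta/\omega$ and $1+\nu\le(1+\delta)/\omega$.

By (3), $\nu u\le1$ for large $q$, so $b\ge z^p$. Also $A\le z^p(1+1/\nu)\le\theta z^p$. Thus Proposition 2 applies. By (2) and (3),

$$A\le bu(1+\nu)\le b\,(1+\delta)^2\frac{\ln q}{\tau q},\qquad b\le\frac1q\cdot\frac\omega\delta\cdot\frac p{\ln q}=\frac\tau{\delta\ln q}\le\delta\tau .$$

So a NO instance has $\mathrm{OPT}_P(\tau)\ge Mb/((1+\delta)\tau)$. This exceeds $C=MA$ by a factor of at least $q/((1+\delta)^3\ln q)$. ∎

*Proof of Theorem 2, part 2.* Take $b=1$. The hypothesis $A\le\theta z^p$ becomes

$$(1-z)(1-z^p)\le(\theta-1)z^p .$$

The left side decreases in $z$ and the right side increases. So the hypothesis holds for all $z\in[z_*,1)$, where $z_*\in(0,1)$ gives equality. (This is the same equation that governs the bound of [6].) For rational $z$ in this range, Proposition 2 gives a gap of $1/(\theta A)\ge1/(\theta^2z^p)$.

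Write $t=1-z_*$. Equality means that $z_*^{-p}=1+(\theta-1)/t$. Since $z_*^{-p}\ge1+pt$, we get $t\le\sqrt{(\theta-1)/p}$, and hence $z_*^{-p}\ge1+s$. Letting $z$ decrease to $z_*$ proves the claim. ∎

### 6.3 Edge Flows vs Path Flows

The same network measures how much a planner loses by guaranteeing all positive paths rather than only the used ones. This result needs no complexity assumption.

**Corollary 2.** Let $\tau=\theta$. The supremum of $\mathrm{OPT}_P(\theta)/\mathrm{OPT}_U(\theta)$, over all instances or over single commodity instances, is $(1+o(1))\,q/\ln q$ as $q\to\infty$. It is $1+s+O(s^2)$ as $s\to0$.

*Proof.* The upper bounds follow from Section 4, which compares a $\theta$-PNE with $\mathrm{OPT}_U(\theta)$.

For the lower bounds, apply the construction to any fixed NO instance $D$ in which each $s_i$ reaches $t_i$. The $M$ rotating paths from the YES case still exist, although they now intersect inside the switches. Routing $1/M$ units on each gives the same latencies as before, so this flow is a $\theta$-UNE of cost $MA$. Every $\theta$-PNE satisfies the NO bound of Proposition 2. The parameters of Section 6.2 give the stated ratios. ∎

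## 7 Conclusion

For polynomial latencies, the single quantity $q=p(\theta-1)/\theta^2$ determines the approximability of the best $\theta$-UNE and the best $\theta$-PNE up to an absolute constant. When $q$ is large, it determines the leading constant as well, and one modified potential attains it. Thus the flow design method of [1], with a suitable scaling of the tolls, is asymptotically optimal among polynomial time algorithms unless P = NP.

The following questions remain open here.

1. What is the threshold of (P2) with a single commodity? The lever uses many commodities, and the switches constrain only positive paths.
2. What are the exact thresholds for fixed $p$ and $\theta$? For affine latencies, they are at most $32/27$ for every $\theta$.
3. Does the lower bound of Theorem 2 extend to (P2), or are used equilibria easier to approximate at small tolerance?
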